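# Level set regularization with finitely many measurements misses generic corners in planar optical and impedance tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study perimeter-regularized level set methods for identifying a diffusion coefficient with two known values in a planar domain, in diffuse optical tomography and in electrical impedance tomography. Existing convergence theorems show that the regularized solutions approach some coefficient that explains the data. We ask whether it is the true one.

Let any finite family of inputs be given, with exact responses on the whole boundary. Assume that the true inclusions stay away from the boundary, and that the diffusion inclusion has a straight corner near which the absorption is constant. We prove that, unless the opening of this corner lies in a countable set depending only on the contrast, another inclusion has exactly the same data and a smaller perimeter. The global minimizers of the Tikhonov functional then stay at a fixed positive distance from the true coefficient, for every value of the regularization parameter. Among the inclusions contained in a fixed interior region, those that can be recovered are nowhere dense in $L_1$.

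The proof rests on an iteration that removes a data misfit of size $\epsilon$ exactly, using countably many small discs of total perimeter $O(\epsilon^{1/2})$.

Keywords: ill-posed problems, level set methods, total variation, finitely many measurements, non-uniqueness

## 1. Introduction

This article concerns the identification of the coefficients in

$$-\nabla\cdot(a\nabla w)+cw=0\ \text{ in }\Omega\subset\mathbb R^2,\qquad a\,\partial_\nu w=g\ \text{ on }\partial\Omega. \tag{1}$$

Both coefficients take two known values,

$$a=a_0+(a_1-a_0)\chi_D,\qquad c=c_0+(c_1-c_0)\chi_G,$$

so the unknowns are the sets $D$ and $G$. One applies inputs $g_1,\dots,g_\ell$ and records the traces $F(D,G)=(w_1,\dots,w_\ell)|_{\partial\Omega}$. This is the model of diffuse optical tomography (DOT). For $c=0$ it is the model of electrical impedance tomography (EIT).

Given data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $y$ denotes the exact data, level set regularization minimizes

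$$\mathcal F_\alpha(D,G)=\|F(D,G)-y^\delta\|^2+\alpha\mathcal R(D,G), \tag{2}$$

$$\mathcal R(D,G)=\beta_1P(D)+\beta_2P(G)+\gamma_1|D|+\gamma_2|G|,$$

where $P$ is the perimeter in $\Omega$. Agnelli, De Cezaro and Leitão [1] represent the sets by piecewise constant level set (PCLS) functions, $\phi^a=1-\chi_D$ and $\phi^c=1-\chi_G$. Their constrained problem is (2) with $\gamma_1=\gamma_2=-1$, up to an additive constant, and they test it on planar DOT with four inputs.

Theorems 5 and 6 of [1] state that the regularized solutions converge, along subsequences, to *a* solution of $F=y$. A user of the method needs the limit to be the true coefficient. We show that for a generic polygon this is false, however large the finite number of inputs is.

### 1.1. Review on identifiability and perimeter regularization

Perimeter and total variation penalties are standard in level set methods [8, 10, 13]. In planar EIT with *all* inputs, the conductivity is unique [4] and the regularized solutions converge to it [19].

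With finitely many inputs, uniqueness is known within restricted classes. One measurement determines certain convex polyhedra [12], and two suitable measurements determine a polygon among polygons [20]. Harrach [14] recently proved that one generic current distinguishes all piecewise polynomial conductivities on polyhedral partitions. See [2] for finite-dimensional classes of more regular conductivities. None of these results compares the true inclusion with all sets of finite perimeter, which is the class used in (2).

Non-uniqueness alone would not settle our question, because the penalty is there to select the true solution among the others. Perturbations invisible to finitely many point electrodes are constructed in [7], where the data are finite-dimensional. Arrays of small discs are used in [23] to build special obstacles that one plane wave cannot distinguish. Here the true inclusion is prescribed, entire boundary functions must be matched, and the competitor must have a smaller penalty.

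For linear problems, total variation recovers shapes under a non-degenerate source condition [9]. A bias in source identification from boundary data is reported in [11]. It is also well known that total variation denoising rounds corners [6], but that effect vanishes as $\alpha\to0$. The effect proved here does not.

### 1.2. Remarks on the techniques

- Series of poles whose sum vanishes outside a curve go back to Wolff [22]. Our construction is a nonlinear analogue, with discs of one given material and several fields at once.
- The effect of a small disc is the polarization formula of [5]. We prove the uniform version that we need.
- The elimination argument in lemma 10 is in the spirit of the Aronszajn–Smith estimates for overdetermined systems [21].
- We also use corner expansions [17, 18], the energy inequalities of [16], and the determinant identity behind the translation method [15].

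### 1.3. Main contributions of this article

- For every finite family of inputs, an interior inclusion with one straight corner of non-exceptional opening, near which $c$ is constant, does not have least perimeter among the sets with its data (theorem 1). With constant absorption this covers almost every polygon, including those identified among polygons by [14, 20].
- The failure persists in an $L_1$-neighbourhood of such an inclusion, so it affects smooth shapes too. The recoverable pairs in a fixed interior region are nowhere dense (theorem 2).
- No choice of $\alpha$ restores convergence of the global minimizers (corollary 3).
- Near such an inclusion, a misfit of size $\epsilon$ can be removed exactly at a perimeter cost $O(\epsilon^{1/2})$ (theorem 12).

### 1.4. Outline of the paper

Section 2 contains the assumptions and the main results. In section 3 we cut the corner, gaining perimeter of order $t$ while changing the data by $o(t^2)$. In section 4 we remove the remaining misfit. Section 5 combines the two steps, and section 6 discusses the scope of the results.

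## 2. The regularized problem and the main results

**Main assumptions:**

(A1) $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain.

(A2) $a_0,a_1>0$ and $a_0\ne a_1$. Either $c_0,c_1>0$ (DOT) or $c_0=c_1=0$ (EIT). In EIT we take $G=\emptyset$, inputs have mean zero, and solutions are taken modulo constants.

(A3) $1\le\ell<\infty$, and $g_1,\dots,g_\ell\in H^{-1/2}(\partial\Omega)$ are real and linearly independent. The norm in (2) is that of $L_2(\partial\Omega)^\ell$.

(A4) $\beta_1>0$, $\beta_2\ge0$ and $\gamma_1,\gamma_2\in\mathbb R$.

**Definition 1.**

1. A pair $(D,G)$ is *admissible* if both sets have finite perimeter. The distance between two pairs is $|D\triangle D'|+|G\triangle G'|$.
2. An admissible pair is *minimal* if it minimizes $\mathcal R$ among the admissible pairs with the same data.
3. The pair has a *corner of opening* $\omega\in(0,2\pi)\setminus\{\pi\}$ if there is a disc $Q\Subset\Omega$ in which $c$ is constant and $D$ is a sector of opening $\omega$ with vertex at the centre. Nothing is assumed outside $Q$.

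**Theorem 1.** *There is a countable set $\mathcal E$, depending only on $a_1/a_0$, with the following property. Let $(D,G)$ be admissible, with a corner of opening not in $\mathcal E$. Let $D\cup G\Subset V$, where $V\subset\Omega$ is a Jordan domain. Then there are $\gamma,C>0$ and, for every small $t>0$, a set $E_t\Subset V$ such that*

$$F(E_t,G)=F(D,G),\qquad P(E_t)\le P(D)-\gamma t,\qquad |E_t\triangle D|\le Ct^2 .$$

*In particular, $(D,G)$ is not minimal.*

The set $G$ is left unchanged, so theorem 1 applies whether the absorption is known or unknown.

**Theorem 2.** *Let $\Omega_0\Subset\Omega$ be open and non-empty, and consider the metric space of admissible pairs contained in $\Omega_0$. Every pair with a corner of opening not in $\mathcal E$ has a neighbourhood containing no minimal pair. The minimal pairs are nowhere dense in this space.*

**Corollary 3.** *Let $(D,G)$ be admissible and not minimal, and let $y=F(D,G)$. There are $d,\gamma>0$ such that every global minimizer of $\mathcal F_\alpha$ has distance at least $d$ from $(D,G)$ in each of the following cases:*

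*(i) $y^\delta=y$ and $\alpha>0$ is arbitrary;*

*(ii) $\delta^2\le\gamma\alpha$;*

*(iii) the residual of the minimizer has norm at least $\delta$.*

Case (ii) covers the parameter choice of [1, theorem 6] for small $\delta$, and case (iii) covers the discrepancy principle.

**Notation.** For vector functions, $\nabla u:\nabla v=\sum_j\nabla u_j\cdot\nabla v_j$. We set

$$B(u,v)=\int_\Omega a\nabla u:\nabla v+c\,u\cdot v,\qquad \|u\|_W^2=\int_W|\nabla u|^2+c_0|u|^2 .$$

For an $\ell$-tuple $\psi$ of inputs, $z=z(D,\psi)$ is the $\ell$-tuple of solutions of (1). Thus $w=z(D,g)$. If two pairs are marked by one and two primes, and their coefficients agree outside $W$, the weak formulation gives

$$\langle\psi,F''-F'\rangle=(B'-B'')(w'',z'),\qquad \|z''-z'\|_\Omega\le C\|z'\|_W. \tag{3}$$

In particular $w$ depends continuously on the pair. Since $\langle g_i,w_j\rangle=\langle g_j,w_i\rangle$, all data $y$ satisfy

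$$\langle Mg,y\rangle=0\quad\text{for every antisymmetric matrix }M. \tag{4}$$

We use strong unique continuation in the plane [3]: a solution of the equation in (1) on a connected open set vanishes identically if it vanishes to infinite order at one point. Hence the $w_j$ are linearly independent on every open subset of $\Omega$.

## 3. Analysis near a corner

Use polar coordinates in $Q$. Label the phases so that $a=a_-$ in the sector $S=\{|\theta|<\omega/2\}$ with $\omega<\pi$, and $a=a_+$ in $Q\setminus S$. Thus $\omega$ is now the opening of the corner or its complement to $2\pi$. Put

$$k=a_-/a_+,\qquad \kappa=\frac{k-1}{k+1},\qquad e=\pi-\omega .$$

### 3.1. Singular exponents

Consider the solutions $r^\lambda\varphi(\theta)$ of $\nabla\cdot(a\nabla u)=0$ with $\lambda>0$. We take $\varphi$ even or odd, equal in $S$ to $\cos\lambda\theta$ or $\sin\lambda\theta$. With $A=\lambda\omega/2$ and $A'=\lambda(2\pi-\omega)/2$, the transmission conditions are

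$$k\sin A\cos A'+\cos A\sin A'=0\ \ \text{(even)},\qquad \sin A\cos A'+k\cos A\sin A'=0\ \ \text{(odd)}. \tag{5}$$

Equivalently, $\sin\pi\lambda=\pm\kappa\sin e\lambda$.

For any $\omega\in[0,2\pi]$ there is no root in $(0,\frac12]$. At every root, $|\pi\cos\pi\lambda|>|\kappa e\cos e\lambda|$. Considering signs at half-integers, we see that each equation has exactly one root in each interval $(n-\frac12,n+\frac12)$, $n\ge1$, and that it is simple. The roots can therefore be labelled by $p\in\mathbb Z\setminus\{0\}$ so that

$$\lambda_p=|p|+\frac{\operatorname{sgn}p}{\pi}\arcsin(\kappa\sin e\lambda_p). \tag{6}$$

Each $\lambda_p$ is analytic in $\omega$ and equals $|p|$ at $\omega=0$ and $\omega=2\pi$. The parity of the corresponding $\varphi_p$ does not depend on $\omega$.

To account for absorption we add an index $*$. For $\cos\omega\neq0$ let

$$\lambda_*=2,\qquad \varphi_*=\frac1{4a}\Big(1-\frac{\cos2\theta}{\cos\omega}\Big),$$

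so that $\nabla\cdot(a\nabla(r^2\varphi_*))=1$. For any two indices define

$$b_{pq}=\lambda_p\lambda_q\varphi_p\varphi_q+k\,\varphi_p'\varphi_q',$$

evaluated at $\theta=\omega/2$ from inside $S$.

**Lemma 4.** *For all $\omega$ outside a countable set depending only on $k$, we have $\cos\omega\neq0$ and:*

*(i) $\lambda_p+\lambda_q=\lambda_{p'}+\lambda_{q'}$ only if $\{p,q\}=\{p',q'\}$;*

*(ii) $b_{pq}\ne0$ for all $p,q$.*

**Proof.** By analyticity it suffices to show that none of these countably many equalities holds identically in $\omega$.

For (i), put $\tilde e=\kappa e/\pi$. Expanding (6) at $e=0$ gives

$$\lambda_p=|p|+p\tilde e+|p|\tilde e^2+p\tilde e^3-\frac{\kappa(1-\kappa^2)}{6\pi}p^3e^3+O(e^4).$$

Suppose that two sums agree identically. The terms of order zero and two show that they contain the same number of indices $*$. If they contain one, the first-order term identifies the other index. If they contain none, then $|p|+|q|$, $p+q$ and $p^3+q^3$ agree. These numbers determine $\{p,q\}$: use the last two if $p+q\neq0$, and the first if $p+q=0$.

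For (ii), first let $p,q\neq*$. If the parities agree, $b_{pq}$ tends to $|pq|$ or $k|pq|$ as $\omega\to0$. If $\varphi_p$ is even and $\varphi_q$ is odd, (5) gives

$$\frac{b_{pq}}{\lambda_p\lambda_q\cos A_p\cos A_q}=\tan A_q-k\tan A_p=\tan A_p'-k\tan A_q' .$$

The first-order coefficients at $\omega=0$ and $\omega=2\pi$ are non-zero multiples of $|q|-k|p|$ and $|p|-k|q|$. They cannot both vanish, since $k\neq1$.

Finally, $\varphi_*(\omega/2)=0$ and $\varphi_*'(\omega/2)=\tan\omega/(2a_-)$. Hence $b_{*q}\ne0$ for small $\omega>0$. □

Let $\mathcal E$ consist of the angles excluded in lemma 4 for $k=a_1/a_0$ and $k=a_0/a_1$, together with their complements to $2\pi$. From now on the corner has opening outside $\mathcal E$.

We use the following standard expansion [17, 18], which comes from separation of variables and local estimates on rescaled annuli. Let $v\in H^1(Q)$ satisfy $\nabla\cdot(a\nabla v)=f$ with $|f|\le C_fr^m$, $m\ge0$, and let $0<\nu<m+2$. Then, on a smaller disc,

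$$v=v(0)+\sum_{p\ne*,\ \lambda_p<\nu}\alpha_pr^{\lambda_p}\varphi_p+v',\qquad |v'|+r|\nabla v'|\le Cr^\nu. \tag{7}$$

Here $C$ and the $|\alpha_p|$ are bounded by a multiple of $\|\nabla v\|_{L_2(Q)}+C_f$.

**Lemma 5.** *If $u$ solves the equation in (1) in $Q$ and $\nabla u\not\equiv0$, there are an index $p$ and a number $\alpha\neq0$ with*

$$\nabla u=\alpha\nabla(r^{\lambda_p}\varphi_p)+o(r^{\lambda_p-1})\quad\text{as }r\to0 .$$

**Proof.** Solutions are locally bounded, so (7) gives $u-u(0)=O(r^{1/2})$.

Suppose $cu(0)\ne0$. Apply (7) to $u-cu(0)r^2\varphi_*$ with $m=1/2$ and $\nu=9/4$. The resulting expansion of $u$ has a non-zero term with index $*$, and the exponents are distinct by lemma 4. The claim follows.

Otherwise we may assume $u(0)=0$. If $u=O(r^m)$, then (7) either produces a non-zero term or gives $u=O(r^{m+1})$. By strong unique continuation, the second alternative cannot occur for every $m$. □

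### 3.2. Shape variations

Let $\mathcal X=H_0^3(Q)^2$, which embeds in $C^1$. For $h\in\mathcal X$ define

$$\mathcal V(z)[h]=\int_Q a\sum_j\big(\operatorname{div}h\,I-Dh-Dh^T\big)\nabla w_j\cdot\nabla z_j+c\operatorname{div}h\ w\cdot z. \tag{8}$$

This is the first-order change of $B(w,z)$ when the coefficients are transported by $\mathrm{id}+h$. The definition makes sense for every measurable set $D$. Note that $\mathcal V(Mw)=0$ for antisymmetric $M$. At the corner there are no other null vectors.

**Lemma 6.** *Let $z$ be an $\ell$-tuple of $H^1$ solutions in a connected open set containing $\overline Q$. If $\mathcal V(z)=0$, then $z=Mw$ for an antisymmetric matrix $M$.*

**Proof.** Take $h$ supported near a point of the side $\theta=\omega/2$. Integration by parts in each phase, together with the transmission conditions, turns (8) into

$$(a_--a_+)\int (h\cdot\nu)\sum_j\mathcal B(w_j,z_j)\,dr,\qquad \mathcal B(u,v)=u_rv_r+k\,r^{-2}u_\theta v_\theta ,$$

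with traces taken from $S$. Hence $\sum_j\mathcal B(w_j,z_j)=0$ on that side.

By lemma 5 and Gaussian elimination, the span of the $w_j$ and $z_j$ has a basis $u_1,\dots,u_n$ with distinct leading indices $p_1,\dots,p_n$. Write

$$T:=\sum_j(w_j\otimes z_j+z_j\otimes w_j)=\sum_{i,l}T_{il}\,u_i\otimes u_l,\qquad T_{il}=T_{li}.$$

Then $\sum T_{il}\mathcal B(u_i,u_l)=0$. The function $\mathcal B(u_i,u_l)$ is asymptotic to a non-zero multiple of $b_{p_ip_l}r^{\lambda_{p_i}+\lambda_{p_l}-2}$. By lemma 4 these leading terms are non-zero, and distinct unordered pairs have distinct orders. Therefore $T=0$.

Applying functionals dual to the $w_j$ to the first factor of $T$ gives $z=Mw$ in $Q$. Then $T=0$ gives $M+M^T=0$. Unique continuation completes the proof. □

### 3.3. Cutting the corner

**Lemma 7.** *There are $\gamma,\gamma',C>0$ and, for small $t>0$, sets $D_t$ with $D_t\triangle D\subset\{r<Ct\}$ and $P(D_t)\le P(D)-\gamma t$, such that*

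$$|\langle\psi,F(D_t,G)-F(D,G)\rangle|\le Ct^{2+\gamma'}\|z(D_t,\psi)\|_Q\quad\text{for all }\psi .$$

**Proof.** Since $\sin e\neq0$, the two smallest exponents satisfy

$$\tfrac12<\lambda_I<1<\lambda_{II}<\tfrac32 ,$$

and they have opposite parities. All other exponents exceed $\frac32$.

Remove from $S$ the isosceles triangle $\Delta$ at the vertex whose legs have length $t$. On each side of $S$, attach an outward isosceles triangle with base $Lt\le r\le3Lt$ and height $st$, where $0\le s\le1$. Call the union of these two triangles $\Delta'$. The interface becomes shorter by at least

$$2t\big(1-\sin(\omega/2)\big)-2t/L ,$$

which is at least $\gamma t$ for large $L$. Let $a'$ be the new coefficient.

For a solution $u$ in $Q$, let $u'$ be the solution with coefficient $a'$ and the same values on $\partial Q$. The form

$$\mathsf b(u,v)=\int_Q(a'-a)\nabla u'\cdot\nabla v$$

is the difference of the two Dirichlet-to-Neumann forms of $Q$. It is symmetric, and it vanishes on pairs of opposite parity. The energy estimate gives

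$$|\mathsf b(u,v)|\le C\|\nabla u\|_{L_2(r<4Lt)}\|\nabla v\|_{L_2(r<4Lt)}. \tag{9}$$

We also have the inequalities of [16],

$$\int_Q\frac a{a'}(a'-a)|\nabla u|^2\le\mathsf b(u,u)\le\int_Q(a'-a)|\nabla u|^2. \tag{10}$$

The upper bound is Dirichlet's principle. The lower bound follows by minimizing pointwise in $\mathsf b(u,u)\ge\int(a'-a)|\nabla u'|^2+a|\nabla(u'-u)|^2$.

If no solution has a term of order $\lambda_I$, take $s=0$. Then (7) and (9) already give (11) below.

Otherwise, fix a solution $u_I$ with leading exponent $\lambda_I$ and the corresponding parity. Near the vertex, $|\nabla u_I|$ is comparable to $r^{\lambda_I-1}$. For $s=1$ and small $t$ we therefore have

$$\int_\Delta|\nabla u_I|^2\le Ct^{2\lambda_I},\qquad \int_{\Delta'}|\nabla u_I|^2\ge C^{-1}L^{2\lambda_I-1}t^{2\lambda_I},$$

with $C$ independent of $L$. The function $a'-a$ has opposite signs on $\Delta$ and $\Delta'$. Fix $L$ large. By (10), $\mathsf b(u_I,u_I)$ has opposite signs for $s=0$ and $s=1$. By continuity we can choose $s$ so that it vanishes. This defines $D_t$.

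Every solution splits as $u=\alpha u_I+u^{(1)}+u^{(2)}$, where $u^{(1)}$ has the parity of $u_I$ and no term of order $\lambda_I$, and $u^{(2)}$ has the opposite parity. By (7),

$$|\alpha|\le C\|u\|_Q,\qquad |\nabla u^{(1)}|\le Cr^{1/2}\|u\|_Q,\qquad |\nabla u^{(2)}|\le Cr^{\lambda_{II}-1}\|u\|_Q$$

near the vertex. Thus (9) gives

$$|\mathsf b(u,v)|\le C\big(t^{\lambda_I+3/2}+t^{2\lambda_{II}}\big)\|u\|_Q\|v\|_Q\le Ct^{2+\gamma'}\|u\|_Q\|v\|_Q. \tag{11}$$

Finally, let $v_j$ solve the original equation in $Q$ with $v=z(D_t,\psi)$ on $\partial Q$. By (3), the quantity to be estimated equals $|\sum_j\mathsf b(v_j,w_j)|$. Since $\|v\|_Q\le C\|z(D_t,\psi)\|_Q$, the lemma follows. □

## 4. An iterative construction

Throughout this section $(D,G)$ and $V$ are as in theorem 1. The set $G$ is fixed and omitted from the notation. After shrinking $Q$, fix a compact set $\mathcal K\subset V$ containing $D\cup G\cup Q$.

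We shall place small discs on rings that accumulate at a curve surrounding $\mathcal K$. Each ring corrects the error left by the preceding one. Areas must be positive, so each step deliberately leaves a misfit of the right sign for the next step.

### 4.1. Choice of the limiting curve

Let $\partial,\bar\partial$ be the Wirtinger derivatives. Outside the inclusions, solutions satisfy $\partial\bar\partial u=\mu u$ with $\mu=c_0/(4a_0)$.

**Lemma 8.** *There are a smooth Jordan curve $\Sigma\subset V$ enclosing $\mathcal K$ and an integer $N$ such that $\bar\partial w,\dots,\bar\partial^Nw$ span $\mathbb C^\ell$ at every point of $\Sigma$.*

**Proof.** Take a smooth Jordan domain $V_1$ with $\mathcal K\subset V_1\Subset V$, and let $O=\Omega\setminus\overline{V_1}$. Call $x\in O$ *bad* if the vectors $\bar\partial^nw(x)$, $n\ge1$, do not span $\mathbb C^\ell$. We show that the bad points are isolated. Some curve parallel to $\partial V_1$ then avoids them, and $N$ exists by compactness.

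*The EIT case.* If $x$ is bad, a non-trivial complex combination $u$ of the $w_j$ is holomorphic in $O$, because $\bar\partial u$ is antiholomorphic and vanishes to infinite order at $x$. Regard $u$ as a map into $\mathbb R^2$. On a smooth Jordan domain $U$ with $V_1\Subset U\Subset\Omega$, Green's formula and the Cauchy–Riemann equations on $\partial U$ give

$$\int_Ua|Du|^2=2a_0\int_U\det Du\le a_0\int_U|Du|^2 .$$

If $a_1>a_0$, then $Du=0$ on $D$. So $u$ is constant, contradicting (A3). If $a_1<a_0$, apply the same argument to the stream function of $u$. It solves the equation with coefficient $1/a$ and equals $-ia_0u$ in $O$, up to a constant. So there are no bad points.

*The DOT case.* Locally write $w(x)=W(x,\bar x)$ with $W(\xi,s)$ holomorphic, and put $Z=\partial_sW$. A point $\xi$ is bad exactly when the functions $Z_j(\xi,\cdot)$ are linearly dependent. This is the vanishing of a family of minors that are holomorphic in $\xi$.

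If bad points accumulate, all these minors vanish identically. On some open set there is then a holomorphic vector $\zeta(\xi)\ne0$ with $\zeta(\xi)\cdot Z(\xi,s)=0$. The functions $p_n=\zeta^{(n)}\cdot Z$ satisfy

$$p_0=0,\qquad \partial_sp_{n+1}=\partial_\xi\partial_sp_n-\mu p_n .$$

By induction, $p_n$ is a polynomial in $s$ of degree less than $n$.

By the Wronskian criterion, $\zeta,\dots,\zeta^{(\ell-1)}$ span a fixed subspace for generic $\xi$. A non-zero vector $\zeta_0$ in that subspace satisfies $\partial_s^\ell(\zeta_0\cdot Z)=0$. Applying $\partial_\xi^{\ell+1}$ gives $\mu^{\ell+1}\zeta_0\cdot W=0$. This contradicts the independence of the $w_j$. □

Let $\sigma$ be the signed distance to $\Sigma$, negative inside, and let $U(t)=\{\sigma<t\}$. Choose $t_0>0$ so that $\{|\sigma|\le t_0\}$ is a smooth tubular neighbourhood in $V\setminus\mathcal K$ on which the spanning property holds. Put $U_*=U(-t_0)$.

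### 4.2. Auxiliary estimates

Let $D'$ be a set close to $D$ in measure. Write $w'=z(D',g)$ and $z=z(D',\psi)$, and form $\mathcal V(z)$ with $D'$ and $w'$. Put

$$\kappa_0=\frac{a_1-a_0}{a_1+a_0},\qquad \eta=2a_0\kappa_0\,\nabla w':\nabla z .$$

Call $z$ *normalized* if it is orthogonal, in the inner product of $\|\cdot\|_Q$, to $Mw'$ for all antisymmetric $M$. In EIT we also choose the representative with mean zero on $Q$.

Any $z$ can be normalized by replacing $\psi$ with $\psi-Mg$, where $|M|\le C\|z\|_Q$. This does not change $\eta$ or $\mathcal V(z)$. By (4), it does not change $\langle\psi,F(D')-y\rangle$ either. It increases each norm $\|z\|_W$ with $W\supset Q$ by at most a constant factor.

**Lemma 9.** *For every $\varepsilon>0$ there is $\Lambda$ such that*

$$\|z\|_{L_2(U(t))}\le\varepsilon\|z\|_{U(t)}+\Lambda\|\mathcal V(z)\|_{\mathcal X^*}$$

*whenever $|D'\triangle D|\le1/\Lambda$, $-t_0\le t\le0$ and $z$ is normalized.*

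**Proof.** Otherwise there are $D_i\to D$, $t_i\to t$ and normalized solutions $z_i$ such that

$$\|z_i\|_{L_2(U(t_i))}=1,\qquad \|z_i\|_{U(t_i)}\le1/\varepsilon,\qquad \mathcal V(z_i)\to0 .$$

Extend the $z_i$ from $U(t_i)$ by uniformly bounded extension operators. A subsequence converges weakly in $H^1$ and strongly in $L_2$ to a function $z$ with $\|z\|_{L_2(U(t))}=1$. The coefficients converge in measure and the fields $z(D_i,g)$ converge strongly. So $z$ is a normalized solution for $D$ in $U(t)$, and $\mathcal V(z)=0$. Lemma 6 gives $z=0$, a contradiction. □

Fix the integers

$$K=4N+5,\qquad J=2K+2,\qquad H=J+4N .$$

For a small $d_0\le t_0/2$ put

$$d_n=2^{-n}d_0,\qquad \|z\|_n=\|z\|_{U(-d_n)},\qquad T_n=\{|\sigma+d_n|<d_n/8\}.$$

Choose $f\in C_c^\infty(-\frac1{10},\frac1{10})$ with $0\le f\le1$ and $f=1$ on $[-\frac1{16},\frac1{16}]$. Define

$$f_n=f(\sigma/d_n+1),\qquad \mathcal M_n(\eta)=\int f_n\eta ,$$

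$$X_n=d_n^2\mathbb Z^2\cap\{f_n>0\},\qquad X_n'=d_n^2\mathbb Z^2\cap\{f_n=1\}.$$

Then $\#X_n\le Cd_n^{-3}$. We write $|z|_i=c_0|z|+\sum_{l=1}^i|\nabla^lz|$.

**Definition 2.** A set $D'$ is *$n$-regular* if

- $D'\subset U(-7d_n/4)$ and $|D'\triangle D|\le\varepsilon_0$;
- $|w'-w|_{H+1}\le\varepsilon_0$ on $\{-5d_n/4\le\sigma\le0\}$.

In the next two lemmas, constants do not depend on $n$, $d_0$, $D'$ or $\psi$.

**Lemma 10.** *If $\varepsilon_0$ and then $d_0$ are small enough, the following hold for every $n$-regular set:*

*(i) $\big|\mathcal M_n(\eta)-d_n^4\sum_{x\in X_n}f_n(x)\eta(x)\big|\le d_n^J\|z\|_{n+1}$;*

*(ii) $|\mathcal M_{n+1}(\eta)|\le d_n^{-1}\|z\|_n+d_n^{J+1}\|z\|_{n+2}$;*

*(iii) for normalized $z$,*

$$\|z\|_n\le d_n^{-4N}[z]_n+d_n^J\|z\|_{n+1},\qquad [z]_n:=\max_{X_n'}|\eta|+\|\mathcal V(z)\|_{\mathcal X^*}.$$

**Proof.** For $-5d_n/4\le\sigma(x)\le0$ and $1\le i\le H+1$, interior estimates give

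$$|z|_i(x)\le Cd_n^{-i}\|z\|_{B(x,d_n/8)}. \tag{12}$$

Hence $\eta$ and $f_n\eta$ are bounded in $C^H(T_n)$ by $Cd_n^{-H-1}\|z\|_{n+1}$. By Poisson summation, the left side of (i) is at most $Cd_n^{2H}d_n^{-H-1}\|z\|_{n+1}$. This proves (i).

On a level curve of $\sigma$ with unit tangent $\mathsf t\in\mathbb C$ and arc length $s$, we have

$$\partial_s\partial^iz=\mathsf t\,\partial^{i+1}z+\bar{\mathsf t}\mu\,\partial^{i-1}z,\qquad i\ge1 .$$

Put $\mathbf z=(\partial z,c_0z)$. It follows that $\sup|z|_{i+1}$ on the curve is comparable to the tangential $C^i$ norm of $\mathbf z$. It also follows that the normal derivative of $\mathbf z$ is a linear expression in $\mathbf z$, $\bar{\mathbf z}$ and $\partial_s\mathbf z$.

For (ii), let $I(t)=\int_{\sigma=t}\eta\,ds$. Differentiate in $t$ and integrate by parts along the closed curve. This moves every derivative onto $w'$ or the geometric factors, so

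$$|I^{(i)}(t)|\le C\sup_{\sigma=t}|z|_1,\qquad i\le H .$$

Taylor's formula at $t=-5d_n/4$ and (12) now give

$$|I(t)|\le Cd_n^{-1}\|z\|_n+Cd_n^{H-1}\|z\|_{n+2}$$

on the levels belonging to $T_{n+1}$. Integrating over these levels proves (ii).

For (iii), note that $\nabla w':\nabla z=2(\partial w'\cdot\bar\partial z+\bar\partial w'\cdot\partial z)$. Leibniz' rule and $\partial\bar\partial z=\mu z$ give, for $0\le q<N$,

$$\partial^N\bar\partial^q(\nabla w':\nabla z)=2\,\bar\partial^{q+1}w'\cdot\partial^{N+1}z+O(|z|_N).$$

For small $\varepsilon_0$, lemma 8 allows us to solve these equations for $\partial^{N+1}z$. Let $\Gamma=\{\sigma=-d_n\}$, and let $Y$ be the supremum on $\Gamma$ of all derivatives of $\eta$ of orders $0,\dots,2N-1$. We obtain

$$\|\mathbf z\|_{C^N(\Gamma)}\le C\big(Y+\|\mathbf z\|_{C^{N-1}(\Gamma)}\big).$$

The trace theorem and the equation give $\|\mathbf z\|_{H^{-1/2}(\Gamma)}\le C\|z\|_n$. Interpolating between $C^N$ and $H^{-1/2}$, we get $\sup_\Gamma|\nabla z|\le C(Y+\|z\|_n)$. Green's formula then yields

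$$\|z\|_n^2\le C\|z\|_{L_2(\Gamma)}(Y+\|z\|_n),$$

and therefore $\|z\|_n\le C(Y+\|z\|_{L_2(\Gamma)})$. Now use

$$\|z\|_{L_2(\Gamma)}\le\varepsilon\|z\|_n+C_\varepsilon\|z\|_{L_2(U(-d_n))}$$

and lemma 9. For small $\varepsilon_0$ this gives

$$\|z\|_n\le C\big(Y+\|\mathcal V(z)\|_{\mathcal X^*}\big). \tag{13}$$

Within distance $Cd_n^2$ of any $x\in\Gamma$ there is an $H\times H$ block of points of $X_n'$. A polynomial of degree less than $H$ is determined by its values on such a block. Applying this to the Taylor polynomial of $\eta$ at $x$, and scaling, gives

$$Y\le Cd_n^{-4N+2}\Big(\max_{X_n'}|\eta|+d_n^{H-1}\|z\|_{n+1}\Big).$$

Together with (13), this proves (iii) for small $d_0$. □

**Lemma 11.** *Let $D'$ be $n$-regular. Let $h\in\mathcal X$ and $m_x\ge0$, $x\in X_n$, satisfy $s:=\|h\|_{\mathcal X}+\sum m_x\le d_n^8$. Put*

$$D''=(\mathrm{id}+h)(D')\cup\bigcup_{x\in X_n}B_x ,$$

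*where $B_x$ is the disc of area $m_x$ centred at $x$. Let a hat denote composition with $\mathrm{id}+h$. Then*

$$\|\hat w''-w'\|_\Omega\le Cs^{1/2},\qquad \|\hat z''-z\|_\Omega\le Cs^{1/2}d_n^{-1}\|z\|_{n+1}, \tag{14}$$

$$\Big|\langle\psi,F(D'')-F(D')\rangle+\sum_xm_x\eta(x)+\mathcal V(z)[h]\Big|\le Cd_n^{-6}s^{3/2}\|z\|_{n+1}. \tag{15}$$

**Proof.** Since $c$ is constant in $Q$, it is unchanged by $\mathrm{id}+h$. The pulled-back form of $D''$ differs from $B'$ by three terms:

- the form in (8);
- a form on $Q$ of norm $O(s^2)$;
- the form $(a_1-a_0)\sum_x\int_{B_x}\nabla u:\nabla v$.

The energy estimate and (12) give (14). By (3) and (14), the terms on $Q$ contribute $-\mathcal V(z)[h]+O(s^{3/2}\|z\|_Q)$ to $\langle\psi,F(D'')-F(D')\rangle$.

Consider one disc, centred at $0$, of radius $\rho$ and area $m$. Let $u=\hat w_j''-w_j'$, with mean zero in EIT. Put

$$\phi=-\kappa_0x_i\min(1,\rho^2/|x|^2),$$

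so that $x_i+\phi$ solves the conductivity equation for this disc. For $v$ supported in $B(0,d_n^2/2)$, which meets no other disc,

$$\int a''\nabla\phi\cdot\nabla v=-(a_1-a_0)\int_{B_0}\partial_iv,$$

$$\int a''\nabla u\cdot\nabla v+c_0uv=-(a_1-a_0)\int_{B_0}\nabla w_j'\cdot\nabla v .$$

Let $\varsigma$ be a cutoff supported in that ball and equal to one on $B(0,d_n^2/4)$. Take $v=\varsigma u$ in the first identity and $v=\varsigma\phi$ in the second, and subtract. This gives

$$(a_1-a_0)\int_{B_0}(\partial_iu+\kappa_0\partial_iw_j')=c_0\int\varsigma u\phi-a_0\int(u\nabla\phi-\phi\nabla u)\cdot\nabla\varsigma .$$

We have $|\phi|\le Cm/|x|$ and $|\nabla\phi|\le Cm/|x|^2$. Using (14) and the embedding $H^1\subset L_3$, we see that the right side is $O(md_n^{-4}s^{1/2})$. Hence

$$\int_{B_0}\nabla\hat w''=(1-\kappa_0)\,m\,\nabla w'(0)+O(md_n^{-4}s^{1/2}).$$

Replacing $\nabla z$ by $\nabla z(0)$ in $\int_{B_0}\nabla\hat w'':\nabla z$ costs $O(ms^{1/2}\sup_{B_0}|z|_2)$. Since $(a_1-a_0)(1-\kappa_0)=2a_0\kappa_0$, summing over the discs and using (12) proves (15). □

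### 4.3. Exact removal of the misfit

**Theorem 12.** *In the setting of this section there are $\epsilon_1,C>0$ with the following property. Let $y$ be the data of some admissible pair. Let $D'\subset U_*$ satisfy $|D'\triangle D|\le\epsilon_1$ and $P(D')\le P(D)+1$. Assume that, for some $0<\epsilon\le\epsilon_1$,*

$$|\langle\psi,F(D')-y\rangle|\le\epsilon\,\|z(D',\psi)\|_{U_*}\quad\text{for all }\psi. \tag{16}$$

*Then there is a set $E\subset U(0)$ with*

$$F(E)=y,\qquad P(E)\le P(D')+C\epsilon^{1/2},\qquad |E\triangle D'|\le C\epsilon .$$

**Proof.** We use the following consequence of the Hahn–Banach theorem. A linear functional bounded by a finite sum of seminorms is a sum of linear functionals, each bounded by one of them.

We choose $\varepsilon_0$, then $d_0$, and then $\epsilon_1$ small. Put

$$\tau_0=4d_0^{-J}\epsilon,\qquad \tau_{n+1}=d_n^{K+1}\tau_n .$$

If $d_0^{K+1}\le2^{-4H}$ and $\epsilon_1$ is small, then $\tau_n\le d_n^{4H}$ for all $n$.

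We construct $n$-regular sets $D_n$ whose residuals $R_n(\psi)=\langle\psi,F(D_n)-y\rangle$ satisfy

$$|R_n(\psi)-\tau_n\mathcal M_n(\eta)|\le\tau_n\big(d_n^K\|z\|_n+d_n^J\|z\|_{n+1}\big)\quad\text{for all }\psi. \tag{17}$$

Here $z$ and $\eta$ are formed with $D_n$.

**Step 0 (Initialization).** For small $\epsilon_1$, the set $D'$ is $0$-regular, by continuity of $w'$ and interior estimates. Caccioppoli's inequality bounds $|\mathcal M_0(\eta)|$ by $C(d_0)\|z\|_{L_2(U(-d_1))}$. By lemma 9 and normalization, there is $\Lambda=\Lambda(d_0)$ with

$$|\mathcal M_0(\eta)|\le\tfrac14d_0^J\|z\|_1+\Lambda\|\mathcal V(z)\|_{\mathcal X^*}\quad\text{for all }\psi .$$

So there is $h\in\mathcal X$ with $\|h\|_{\mathcal X}\le\Lambda$ and

$$|\mathcal M_0(\eta)+\mathcal V(z)[h]|\le\tfrac14d_0^J\|z\|_1 .$$

Put $D_0=(\mathrm{id}+\tau_0h)(D')$. By (15) and (16),

$$|R_0-\tau_0\mathcal M_0(\eta)|\le\tau_0\big(\tfrac12d_0^J+o(1)\big)\|z\|_1\quad\text{as }\epsilon\to0 ,$$

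with the fields of $D'$. By (14), passing to the fields of $D_0$ changes only the term $o(1)$. Thus (17) holds for $n=0$. For small $\epsilon_1$, the set $D_0$ is $0$-regular with $\varepsilon_0/2$ in place of $\varepsilon_0$.

**Step 1 (Choice of the discs).** Given $D_n$, consider the linear functional

$$\mathcal L(\psi)=R_n(\psi)-\tau_nd_n^4\sum_{x\in X_n}f_n(x)\eta(x)-\tau_{n+1}\mathcal M_{n+1}(\eta).$$

By (17) and lemma 10 (i), (ii),

$$|\mathcal L|\le2\tau_nd_n^K\|z\|_n+2\tau_nd_n^J\|z\|_{n+1}+\tau_{n+1}d_n^{J+1}\|z\|_{n+2}.$$

Apply lemma 10 (iii) to the first term, and note that $\tau_nd_n^J=\tau_{n+1}d_n^{K+1}$. Since $\mathcal L$ and $[z]_n$ are invariant under normalization, we obtain for all $\psi$

$$|\mathcal L|\le2\tau_nd_n^5[z]_n+C\,\Theta,\qquad \Theta:=\tau_{n+1}\big(d_n^{K+1}\|z\|_{n+1}+d_n^{J+1}\|z\|_{n+2}\big),$$

with $C$ independent of $n$ and $d_0$. Therefore

$$\mathcal L=\sum_{x\in X_n'}m_x'\eta(x)+\mathcal V(z)[h]+\mathcal L',$$

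where

$$\sum|m_x'|\le2\tau_nd_n^5,\qquad \|h\|_{\mathcal X}\le2\tau_nd_n^5,\qquad |\mathcal L'|\le C\Theta .$$

Set $m_x'=0$ outside $X_n'$, and put

$$m_x=\tau_nd_n^4f_n(x)+m_x' .$$

Since $f_n=1$ on $X_n'$, we have $0\le m_x\le2\tau_nd_n^4$. Moreover, $\|h\|_{\mathcal X}+\sum m_x\le\tau_n$. Let $D_{n+1}$ be the set $D''$ of lemma 11.

**Step 2 (Verification of the induction).** By (15),

$$R_{n+1}=\tau_{n+1}\mathcal M_{n+1}(\eta)+\mathcal L'+O\big(d_n^{-6}\tau_n^{3/2}\|z\|_{n+1}\big).$$

Since $\tau_n^{1/2}\le d_n^{2H}$, the last term is $O(\Theta)$.

By (14), passing to the fields of $D_{n+1}$ changes $\mathcal M_{n+1}(\eta)$ by $O(\tau_n^{1/2}d_n^{-1}\|z\|_{n+2})$. After multiplication by $\tau_{n+1}$, this is again $O(\Theta)$. The same passage changes the norms $\|z\|_{n+1}$ and $\|z\|_{n+2}$ by at most a factor two. For small $d_0$ we have $Cd_n^{K+1}\le d_{n+1}^K$ and $Cd_n^{J+1}\le d_{n+1}^J$. So (17) holds for $n+1$.

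The new discs lie in $T_n\subset U(-7d_{n+1}/4)$. By (14) and interior estimates, the field $w'$ changes by at most

$$Cd_n^{-H-1}\tau_n^{1/2}\le Cd_n$$

in $|\cdot|_{H+1}$ on $\{-5d_{n+1}/4\le\sigma\le0\}$.

There are at most $Cd_n^{-3}$ new discs, each of radius at most $\tau_n^{1/2}d_n^2$. The diffeomorphism $\mathrm{id}+h$ is $C\tau_n$-close to the identity in $C^1$. Hence

$$P(D_{n+1})\le(1+C\tau_n)P(D_n)+C\tau_n^{1/2}/d_n,\qquad |D_{n+1}\triangle D_n|\le C\tau_n(1+P(D_n)). \tag{18}$$

The perimeters stay bounded. The accumulated changes in measure and in $w'$ are less than $\varepsilon_0/2$ for small $d_0$. Thus $D_{n+1}$ is $(n+1)$-regular.

**Step 3 (Passage to the limit).** We have $\sum\tau_n\le C\epsilon$ and $\sum\tau_n^{1/2}/d_n\le C\epsilon^{1/2}$, where $C$ now depends on $d_0$. By (18), the sets $D_n$ converge in measure to a set $E\subset U(0)$ with $|E\triangle D'|\le C\epsilon$. Lower semicontinuity gives $P(E)\le P(D')+C\epsilon^{1/2}$. By (17), $R_n(\psi)\to0$ for every $\psi$, and continuity of $F$ gives $F(E)=y$. □

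## 5. Failure of convergence to the true coefficient

**Proof of theorem 1.** Apply theorem 12 with $D'=D_t$ from lemma 7, $y=F(D,G)$ and $\epsilon=Ct^{2+\gamma'}$. The resulting set $E_t$ has data $y$, and

$$P(E_t)\le P(D)-\gamma t+Ct^{1+\gamma'/2},\qquad |E_t\triangle D|\le Ct^2 .$$

For small $t$ this is the assertion, with $\gamma/2$ in place of $\gamma$. The area term in $\mathcal R$ changes by $O(t^2)$ only, so $\mathcal R(E_t,G)<\mathcal R(D,G)$. □

**Proof of theorem 2.** Let $(D,G)$ have a corner of opening outside $\mathcal E$. Take $V=\Omega$ and $\mathcal K\supset\overline{\Omega_0}$ in section 4. Let $\epsilon_t=Ct^{2+\gamma'}$ be the bound in lemma 7.

Fix $t$ so small that theorem 12 applies to $D_t$ with $\epsilon=2\epsilon_t$, and that every resulting set $E$ satisfies

$$\mathcal R(E,G)\le\mathcal R(D,G)-2\bar\gamma$$

for some fixed $\bar\gamma>0$.

Let $(D^\dagger,G^\dagger)$ be a pair in $\Omega_0$ approaching $(D,G)$, with data $y^\dagger$. By (3) and the strong convergence of the fields,

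$$|\langle\psi,y^\dagger-F(D,G)\rangle|\le o(1)\|z(D,\psi)\|_{U_*}\le o(1)\|z(D_t,\psi)\|_{U_*},$$

uniformly in $\psi$. In a neighbourhood of $(D,G)$, condition (16) therefore holds for $D_t$ and $y^\dagger$ with $\epsilon=2\epsilon_t$. So $y^\dagger=F(E,G)$ for a set $E$ as above.

By lower semicontinuity, $\mathcal R(D^\dagger,G^\dagger)\ge\mathcal R(D,G)-\bar\gamma$ in a possibly smaller neighbourhood. No pair in that neighbourhood is minimal.

Pairs with such a corner are dense. Given any pair, remove a small disc $Q\Subset\Omega_0$ from both sets, and add to $D$ a sector of $Q$ with opening outside $\mathcal E$. □

**Proof of corollary 3.** Choose a pair $(E,G')$ with data $y$ and $\mathcal R(E,G')=\mathcal R(D,G)-2\gamma$, where $\gamma>0$. A minimizer $(D_\alpha,G_\alpha)$ satisfies

$$\|F(D_\alpha,G_\alpha)-y^\delta\|^2+\alpha\mathcal R(D_\alpha,G_\alpha)\le\|y-y^\delta\|^2+\alpha\mathcal R(E,G').$$

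In each of the three cases this gives $\mathcal R(D_\alpha,G_\alpha)\le\mathcal R(D,G)-\gamma$. By lower semicontinuity, this inequality fails in a ball of some radius $d$ about $(D,G)$. □

**Remark 1.** The proof of corollary 3 uses only the existence of the competitor and the lower semicontinuity of the penalty. It therefore applies equally to total variation regularization over any class of $BV$ coefficients that contains the two-valued ones.

**Remark 2.** Let $D\Subset\Omega$ be smooth, and let $c$ be constant near a point of $\partial D$. A change of the local graph with arbitrarily small Lipschitz norm creates there a corner of opening outside $\mathcal E$. Smoothing this corner on a sufficiently small scale gives a non-minimal pair, by theorem 2 (assuming $G\Subset\Omega$). So smooth inclusions that are not recovered lie arbitrarily close to $D$ in the $C^1$ topology.

**Remark 3.** The finiteness of $\ell$ is essential. In EIT, let the inputs run through a complete sequence. The minimal solutions for the first $\ell$ inputs have bounded perimeter, and each of their limits has the full data of $D$. By [4] they converge to $D$ as $\ell\to\infty$. Theorem 1 shows that, for a generic polygon, they differ from $D$ for every finite $\ell$.

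## 6. Conclusions

In planar DOT and EIT with finitely many inputs, the global minimizers of the perimeter-regularized functional do not converge to an interior diffusion inclusion with a generic straight corner near which the absorption is constant. This holds with exact data, and even when the data identify the inclusion among all polygons. It does not contradict the convergence statements of [1], but it shows that their limit can differ from the coefficient that produced the data.

The mechanism is a comparison of two rates. Cutting the corner saves perimeter of order $t$ and can be arranged to change the data by $o(t^2)$. Small discs restore the data exactly, at a cost proportional to the square root of that change. The competitors constructed here have infinitely many components, which a perimeter bound does not exclude.

Several questions remain open. The set $\mathcal E$ contains the rational multiples of $\pi$, for which the exponents are periodic and lemma 4 (i) fails, so theorem 1 does not cover rectangles. We do not know whether this exception is necessary. We give no lower bound for the distance $d$ in terms of $\ell$. The three-dimensional problem, and the case of known diffusion with unknown absorption, are not treated.
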